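# Identifying Causal Graphs Whose Mechanisms Are Modulated by a Hidden Dynamic Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden process can change both the noise of observed variables and the way they act on one another. Fu et al. (2026) claim that, once the latent space is recovered, a variability condition on the noise identifies the causal graph among the observed variables. Their argument is valid when no mechanism depends directly on the latent state, and we show that the general claim is false. We then find exactly how many direct latent parents can be allowed. If a mechanism may use all $d_z$ latent coordinates, even a single edge cannot be oriented. If each mechanism omits at least one coordinate, an explicit condition on the noise identifies the graph and the causal effects, for all smooth invertible mechanisms and any number of observed variables. The condition concerns one noise at a time, along one latent direction, and it holds generically. The proof uses differential algebra, because the two competing mechanisms need not be constant along any common direction. We also give linear rank conditions whose size does not grow with the graph, and a criterion for recovering individual latent coordinates.

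## 1. Introduction

Regional temperatures influence one another through heat transport, and the strength of that transport depends on large-scale conditions that are rarely measured. Such a system has observed variables $\mathbf x_t\in\mathbb R^{d_x}$ and a hidden state $\mathbf z_t\in\mathbb R^{d_z}$. Two questions arise: (i) can the hidden state be recovered, and (ii) can the causal graph over $\mathbf x_t$ then be oriented?

Fu et al. (2026) address both. Their Theorem 3.2 concerns recovery of $\mathbf z_t$ from three consecutive observations. It feeds their final result, Theorem 3.6, which asserts that the graph is identifiable if $2d_x$ derivatives of the noise log-densities are linearly independent (their condition A5). The proof differentiates in $\mathbf z_t$ while holding fixed the map between true and estimated noises. That map depends on $\mathbf z_t$ when latent variables enter the mechanisms, as their model permits.

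Other results that orient graphs from changes in the noise assume that the mechanisms stay fixed (Monti et al., 2019; Reizinger et al., 2023; Montagna, 2026; Montagna and Locatello, 2026). They therefore do not cover a hidden state that modifies causal effects.

This paper treats that case. Let $k$ bound the number of direct latent parents of a mechanism. For $k=d_z$ identification fails, even under all the assumptions of Fu et al. For every $k<d_z$, our main result, Theorem 3.3, gives a generic condition on the noise alone under which the graph is identified. The latent parents may differ between nodes and need not be known.

## 2. Problem Setup

**Technical Notations.** Smooth means $C^\infty$, and intervals are open and nonempty. A *non-root* is an observed node with at least one observed parent. Hats mark the fitted model. We drop the time index when only one step is involved.

**Data Generating Process.** A model consists of a latent process, a directed acyclic graph $G$ on the observed nodes, sets $L_j\subseteq\{1,\dots,d_z\}$ of direct latent parents, and equations

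$$x_{t,j}=g_j\big(\mathbf x_{t,\mathrm{pa}(j)},\,\mathbf z_{t,L_j},\,s_{t,j}\big),\qquad p(s_{t,j}\mid \mathbf z_t)\propto e^{B_j(s_{t,j},\mathbf z_t)}. \tag{1}$$

Given the latent path, the noises are independent across nodes and times, with the laws in (1). Each noise may depend on the whole latent state. Both the true and the fitted model satisfy the following.

**Assumption 2.1.** The functions $g_j$ and $B_j$ are smooth. The map $s\mapsto g_j$ has positive derivative and is onto $\mathbb R$. For every edge $i\to j$ and every $\mathbf z$, the derivative $\partial g_j/\partial x_i$ is not identically zero.

The last requirement excludes idle edges. We do not assume distributional faithfulness.

Write $\sigma_j(\mathbf x,\mathbf z)$ for the value of $s_j$ that solves (1). The matrix of causal effects is

$$J_{ji}(\mathbf x,\mathbf z)=\partial g_j/\partial x_i=-\partial_{x_i}\sigma_j/\partial_{x_j}\sigma_j\quad(i\neq j),\qquad J_{jj}=0.$$

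Let $\hat k$ be the largest $|\hat L_j|$ over the non-roots of the fitted model, with $\hat k=0$ if there are none.

**Definition 2.2.** The fitted model *matches* the true one if there is a $C^1$ map $h:\mathbb R^{d_z}\to\mathbb R^{d_z}$ with $\hat p(\mathbf x\mid h(\mathbf z))=p(\mathbf x\mid\mathbf z)$ for all $\mathbf x,\mathbf z$.

## 3. Identification Theory

**Overview of Theory.** Proposition 3.1 obtains matching from the observed law. Proposition 3.2 shows that matching does not orient edges when $\hat k=d_z$. Theorem 3.3 identifies the graph whenever $\hat k<d_z$, and Proposition 3.4 shows that its hypothesis is generic. Theorem 3.5 gives linear alternatives, and Corollary 3.6 separates the latent coordinates. All proofs are in Appendix A.

### 3.1 Latent Space Recovery

Matching is the input that the graph theorem of Fu et al. takes from their latent-space theorem, and our graph results apply however it is obtained. Their latent-space proof follows Hu and Schennach (2008). It uses uniqueness of a spectral decomposition under a similarity that need not be bounded. We could not justify that step from injectivity alone, so we supply an auxiliary result with a range condition.

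**Proposition 3.1 (Matching from Three Observations).** Suppose both models give $(\mathbf x_{t-1},\mathbf x_t,\mathbf x_{t+1})$ the same law, and in each model these vectors are independent given the latent state at time $t$. Let $\mathbf z_t$ have full support, and assume:

- **R1 (Bridges).** There are bounded measurable $f_1,f_2,\dots$ such that $e(\mathbf z)=(\mathbb E[f_m(\mathbf x_t)\mid\mathbf z_t=\mathbf z])_m$ is injective. Every monomial in the entries of $e(\mathbf z_t)$ equals $\mathbb E[a(\mathbf x_{t-1})\mid\mathbf z_t]$ for some integrable $a$.
- **R2 (Injectivity).** In the fitted model, an integrable $\phi$ with $\mathbb E[\phi(\hat{\mathbf z}_t)\mid\mathbf x_{t+1}]=0$ vanishes almost surely.
- **R3 (Readout).** The point $\hat{\mathbf z}$ is a globally defined $C^1$ function of the values of $\nabla_{\mathbf x}\log\hat p(\mathbf x\mid\hat{\mathbf z})$ at finitely many fixed points $\mathbf x$.

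Then the fitted model matches the true one.

For example, let $\mathbf z_t$ be a nondegenerate stationary Gaussian AR(1) process with invertible coefficient matrix. Let $d_z$ isolated observed nodes equal its coordinates plus standard Gaussian noise. This model satisfies R1–R3 whatever the other nodes do.

### 3.2 Causal Discovery with Latent-Dependent Mechanisms

Some restriction on the latent parents is unavoidable.

**Proposition 3.2 (Failure with Unrestricted Latent Parents).**

1. Let $d_x=2$ and let $G$ be $1\to2$. If $\log p(x_2\mid\mathbf z)$ and the conditional distribution function $F(x_1\mid x_2,\mathbf z)$ are smooth, there is a matching model with graph $2\to1$ and $\hat k\le d_z$.
2. For $d_x=d_z=2$, there are two models with opposite edges and the same law of $(\mathbf x_t,\mathbf z_t)_t$. Both satisfy the faithfulness assumptions and conditions A1–A5 of Fu et al. (2026).

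Omitting one latent parent per mechanism is enough to remove this obstruction.

**Theorem 3.3 (Identifiability of the Observed Causal Graph).** Put $n=d_z+23$. Suppose every non-root $j$ of the true model satisfies:

- **AV (Algebraic Variability).** There is a segment $\eta\mapsto\mathbf z(\eta)$ along which only one coordinate $z_l$, with $l\notin L_j$, moves. For a dense set of $s\in\mathbb R$, the functions of $\eta$
$$\partial_s^mB_j(s,\mathbf z(\eta)),\qquad \partial_s^m\partial_{z_r}B_j(s,\mathbf z(\eta))\qquad(1\le m\le n,\ 1\le r\le d_z)$$
satisfy no nonzero real polynomial equation on any interval.

Then every matching model with $\hat k<d_z$ satisfies:

1. $\hat G=G$;
2. $\hat J(\mathbf x,h(\mathbf z))=J(\mathbf x,\mathbf z)$ for all $\mathbf x,\mathbf z$;
3. for every $j$ and $\mathbf z$, the fitted noise $\hat s_j$ is an increasing function of $s_j$.

**Proposition 3.4 (AV Is Generic).** For each $l$ there is an explicit smooth $B^\star(s,\mathbf z)$, bounded in $s$, with the following property. For every smooth $B$, the function $B+\tau B^\star$ satisfies AV in direction $l$ for all but countably many $\tau\in\mathbb R$.

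**Discussion on Assumptions.** Linear variability conditions ask that a family of derivative vectors lie in no hyperplane. AV asks that it lie in no algebraic hypersurface. It involves neither $d_x$ nor the functions $g_j$, so one choice of noise works for all mechanisms simultaneously. Roots need no variability, and different nodes may share a noise family.

AV excludes Gaussian noise, as any condition on $B_j$ alone must. Indeed, let $s_1,s_2$ have the same Gaussian law given $\mathbf z$, with $x_1=s_1$ and $x_2=x_1+s_2$. Then $x_1-x_2/2$ is independent of $x_2$ given $\mathbf z$, so the edge can be reversed with $\hat k=0$.

**Proof Sketch.** A wrong graph produces a plane on which one density factors in both causal directions. Since $\hat k<d_z$, the reversed mechanism is stationary along some latent direction. Differentiating in that direction gives a second equation, although the true mechanism may move. The two equations contain several unknown functions. We linearize them using Kähler differentials over the field generated by the true mechanism, and then eliminate the unknowns. What remains is an algebraic relation among the derivatives of $B_j$, which AV forbids.

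### 3.3 Linear Variability and Latent Components

Linear independence suffices when more latent directions are available, or when the mechanisms are invariant.

**Theorem 3.5 (Identifiability under Linear Variability).** The conclusions of Theorem 3.3 hold for a matching model if every edge $i\to j$ of $G$ satisfies one of the following.

- **LV1.** For some $\mathbf z^0$, the functions $\partial_s\partial_{z_l}B_j(\cdot,\mathbf z^0)$, $l\notin L_j$, span at least $\hat k+4$ dimensions on every interval.
- **LV2.** We have $\hat k=0$ and $L_j=\emptyset$. For some $\mathbf z^0$, the functions $\partial_sB_j(\cdot,\mathbf z)-\partial_sB_j(\cdot,\mathbf z^0)$, $\mathbf z\in\mathbb R^{d_z}$, span at least four dimensions on every interval.
- **LV3.** We have $\hat k=0$ and all $L_m$ are empty. For every $\mathbf s$, the functions $\nabla_{\mathbf z}\partial_sB_m(s_m,\cdot)$ and $\nabla_{\mathbf z}\partial_s^2B_m(s_m,\cdot)$ are linearly independent, where $m$ ranges over $i$ and its children.

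In LV2, and in LV1 with $\hat k=0$, four cannot be replaced by three. For no value of $\hat k$ can $\hat k+4$ be replaced by $\hat k+1$.

LV3 is A5, in the form used in the proof of Fu et al., restricted to a node and its children. Thus, under Assumption 2.1, Theorem 3.5 also strengthens the invariant case in which their argument is valid. LV2 needs four independent functions per node, in place of $2d_x$ jointly independent ones.

Since the values of the causal effects are identified, they can be used to separate latent coordinates.

**Corollary 3.6 (Component-Wise Identifiability).** In Theorem 3.3 or 3.5, let $h$ be a $C^1$ diffeomorphism. Suppose that, in both models, $\mathbf z_{L_j}\mapsto J_{j\cdot}(\cdot,\mathbf z)$ is injective for each non-root $j$. Suppose also that each singleton $\{l\}$ is the intersection of a nonempty collection of the sets $L_j$ of non-roots. Then there is a permutation $\pi$ such that $\hat z_{\pi(l)}$ is an invertible function of $z_l$ alone, and $\hat L_j=\pi(L_j)$ for every non-root.

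The component-wise theorem of Fu et al. needs sparse latent dynamics. Corollary 3.6 allows dense dynamics and uses sparse direct effects instead. Its intersection condition is borrowed from Zheng et al. (2022).

## 4. Related Work

Monti et al. (2019) and Reizinger et al. (2023) derive causal graphs from nonlinear ICA, and A5 is a version of the variability condition of Hyvärinen et al. (2019). Jalaldoust et al. (2025) give tests that reject wrong parent sets for bijective mechanisms. Montagna (2026), for Gaussian noise, and Montagna and Locatello (2026) identify the graph from three environments. These are the closest results whose requirements do not grow with $d_x$. They need only finitely many environments but keep every mechanism fixed. Theorem 3.3 uses a continuum of latent values and lets all mechanisms change. Huang et al. (2020) and Perry et al. (2022) allow mechanisms to change, but rely on independent or sparse changes. Here one state drives all changes together.

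Several ideas in the proofs are borrowed.

- The reduction to one edge adapts Peters et al. (2014). Turning a reversed edge into a differential equation goes back to Hoyer et al. (2008).
- Proposition 3.2(1) is the Darmois construction (Hyvärinen and Pajunen, 1999).
- R1 is a bridge condition of the kind used by Miao et al. (2018).
- Gyotoku (2026) connects independence-preserving maps with planar webs. That connection and Bol's rank bound form the two-variable core of Theorem 3.5.
- The use of differentials to pass from differential equations to algebraic dependence follows Ax (1971).

## 5. Conclusion, Limitation, and Future Work

Once the latent space is matched, generic noise identifies the observed graph if each mechanism has fewer than $d_z$ direct latent parents. This bound cannot be relaxed.

**Limitation and future work.** We assume more smoothness than Fu et al., and mechanisms that are onto $\mathbb R$. Our route to matching needs R1, which their statement does not contain. AV is sufficient but not necessary, and we have not optimized the order $d_z+23$. For $\hat k\ge1$, the best threshold in LV1 lies between $\hat k+2$ and $\hat k+4$. Estimation and lagged observed edges are not treated.

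## Appendix A. Theorem Proofs

### A.1 Proof of Proposition 3.1

Let $a_\mu$ be a bridge for the monomial $\mu$, with $a_1=1$. Define $\hat e$ from the same functions $f_m$ in the fitted model. If $\mu'$ is $\mu$ times the $m$-th variable, conditional independence in the true model gives

$$\mathbb E\big[a_{\mu'}(\mathbf x_{t-1})-a_\mu(\mathbf x_{t-1})f_m(\mathbf x_t)\,\big|\,\mathbf x_{t+1}\big]=0.$$

This is a property of the observed law, so it holds in the fitted model. By R2 and induction on the degree, $\mathbb E[a_\mu\mid\hat{\mathbf z}_t]=\mu(\hat e(\hat{\mathbf z}_t))$.

Compute $\mathbb E[a_\mu(\mathbf x_{t-1})\chi(\mathbf x_t,\mathbf x_{t+1})]$ in both models, for bounded $\chi$. Moments determine finite measures on a countable product of compact intervals. Hence $(e(\mathbf z_t),\mathbf x_t,\mathbf x_{t+1})$ and $(\hat e(\hat{\mathbf z}_t),\mathbf x_t,\mathbf x_{t+1})$ have the same law.

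The injective Borel map $e$ has a Borel inverse on its image. Put $\tilde{\mathbf z}=e^{-1}(\hat e(\hat{\mathbf z}_t))$. For bounded $f$, the variable $f(\mathbf x_t)-\int f\,p(\cdot\mid\tilde{\mathbf z})$ has mean zero given $\mathbf x_{t+1}$, because this holds in the true model with $\mathbf z_t$ in place of $\tilde{\mathbf z}$. Applying R2 to a countable determining family of $f$ gives $\hat p(\cdot\mid\hat{\mathbf z}_t)=p(\cdot\mid\tilde{\mathbf z})$ almost surely.

Define $h(\mathbf z)$ by applying the readout in R3 to $\nabla_{\mathbf x}\log p(\cdot\mid\mathbf z)$. Then $h$ is $C^1$ and $\hat{\mathbf z}_t=h(\tilde{\mathbf z})$ almost surely. The set of $\mathbf z$ for which $p(\cdot\mid\mathbf z)$ and $\hat p(\cdot\mid h(\mathbf z))$ have the same score is closed and has full measure. It is therefore all of $\mathbb R^{d_z}$. Equal scores imply equal densities. ∎

In the example, take for $f_m$ the sines and cosines of rational linear forms in the isolated nodes. Monomials in $e$ are trigonometric polynomials. They have trigonometric bridges, since the backward regression matrix is invertible and Gaussian characteristic functions do not vanish. R2 follows from injectivity of Gaussian convolution. For R3, the score of the isolated nodes at $\mathbf x=0$ equals $\mathbf z$.

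### A.2 Proof of Proposition 3.2

**Part 1.** Keep the latent process, and set $\hat s_2=x_2$ and $\hat s_1=\operatorname{logit}F(x_1\mid x_2,\mathbf z)$. Given $\mathbf z$, the variable $\hat s_1$ is logistic and independent of $x_2$. Solving for $x_1$ gives a smooth increasing mechanism onto $\mathbb R$. Its edge is not idle, because $x_1$ and $x_2$ are dependent for each $\mathbf z$.

**Part 2.** Form the undirected graph whose cliques are $(\mathbf z_{t-1},\mathbf z_t)$ and $(\mathbf z_t,\mathbf x_t)$, for $t\in\mathbb Z$. Let $W$ be a symmetric, time-invariant matrix that is positive on edges and zero elsewhere. Choose its $2\times2$ blocks linking $\mathbf z_{t-1}$ to $\mathbf z_t$, and $\mathbf z_t$ to $\mathbf x_t$, to be invertible. Take the centered Gaussian process with precision $I-\varepsilon W$, where $0<\varepsilon\|W\|<1$.

Given any set of variables, the remaining ones have covariance $\sum_m\varepsilon^mW_0^m$, where $W_0$ is the corresponding submatrix. An entry is positive exactly when a path avoids the conditioning set. So conditional independence coincides with graph separation.

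Orient edges forward in time, from $z_{t,1}$ to $z_{t,2}$, and from $\mathbf z_t$ to $\mathbf x_t$. Either orientation of the edge within $\mathbf x_t$ gives a DAG without v-structures. The law is Markov and faithful to both.

The latent process is an autoregression with invertible coefficient, and $\mathbf x_t$ has an invertible loading on $\mathbf z_t$. Both operators in A2 are therefore invertible linear changes of variable followed by Gaussian convolution, so they are bounded and injective. The densities are bounded and continuous (A1). The conditional mean of $\mathbf x_t$ recovers $\mathbf z_t$ linearly (A3, A4).

In either orientation, $x_m$ is a linear function of its parents plus $c_m\epsilon_m$, with $c_m>0$ and $\epsilon_m$ standard Gaussian. Put

$$w=z_1+2z_2,\qquad(\alpha_1,\tau_1,\alpha_2,\tau_2)=(e^w,e^{2w},e^{3w},e^{4w}).$$

Substitute $\epsilon_m=\sqrt{\tau_m}\,(s_m-\alpha_m/\tau_m)$. This gives a model (1) with $B_m=\alpha_ms-\tau_ms^2/2$.

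For every $\mathbf s$, the four functions $\nabla\alpha_m-s_m\nabla\tau_m$ and $-\nabla\tau_m$ of $\mathbf z$ are linearly independent. This is A5 as used in the proof of Fu et al. Their printed statement has $(\partial_s\partial_{z_l}^2B_m)_l$ as the second pair. That version holds too: the first pair is parallel to $(1,2)$, the second to $(1,4)$, and the two members of each pair involve different exponentials. ∎

### A.3 Reduction to a Reversed Edge

Put $\ell_m=B_m(\sigma_m,\mathbf z)+\log\partial_{x_m}\sigma_m$. Call a node set $U$ *ancestral* if it contains the observed parents of its members. For such $U$, $\log p(\mathbf x_U\mid\mathbf z)$ equals $\sum_{m\in U}\ell_m$ plus a function of $\mathbf z$. From now on, fitted quantities are evaluated at $h(\mathbf z)$.

**Lemma A.1.** Let the fitted model match. If $\hat G=G$, conclusions 2 and 3 of Theorem 3.3 hold.

If $\hat G\neq G$, there is an edge $i\to j$ of $G$, with $i$ a non-root of $\hat G$, that has the following property. Write $x=x_i$, $y=x_j$, $\sigma=\sigma_j$ and $\hat\sigma=\hat\sigma_i$. For every $\mathbf z^0$, the other observed coordinates can be frozen so that:

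(a) For all $x,y,\mathbf z$,
$$A(x,\mathbf z)+B_j(\sigma,\mathbf z)+\log\sigma_y=C(y,\mathbf z)+\hat B_i(\hat\sigma,h(\mathbf z))+\log\hat\sigma_x. \tag{2}$$
Here $A$ is the sum of $\ell_m$ over $m=i$ and some children $m\ne j$ of $i$, and $C$ is a smooth function of $(y,\mathbf z,h(\mathbf z))$.

(b) At $\mathbf z^0$, the differentials $dx,dy,d\sigma,d\hat\sigma$ are pairwise independent at some point of the plane.

*Proof.* Start with $U$ equal to all nodes. While some node $m$ is a sink of both induced graphs on $U$, delete it. The set $U$ stays ancestral in both graphs.

At each deletion, the distribution function of $x_m$ given $\mathbf x_{U\setminus m}$ and $\mathbf z$ is a strictly increasing function of $\sigma_m$, and also of $\hat\sigma_m$. So $\hat\sigma_m$ is an increasing function of $\sigma_m$ for each $\mathbf z$. Hence the $m$-th rows of $J$ and $\hat J$ agree, and so do the parent sets, by Assumption 2.1. Thus all nodes are deleted exactly when $\hat G=G$, and the first assertion follows.

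Otherwise, let $i$ be a sink of $\hat G$ in the final set $U$. It has children in $U$ under $G$. Let $j$ be the last of these in a topological order of $G$. Let $A$ be the sum of $\ell_m$ over $i$ and its other children in $U$. These nodes precede $j$, so $A$ does not involve $y$.

In the true factorization of $\log p(\mathbf x_U\mid\mathbf z)$, only $A+\ell_j$ involves $x$. In the fitted factorization, only $\hat\ell_i$ does. Thus $A+\ell_j-\hat\ell_i$ is free of $x$, and its value at $x=0$ defines $C$. This proves (a) for any frozen values.

Now fix $\mathbf z^0$, and let $U'$ be the set of nodes of $U$ that precede $j$. As a function of $x$, $e^A$ is proportional to $p(\mathbf x_{U'}\mid\mathbf z^0)$. It is therefore integrable for almost all frozen values. The frozen values with $\sigma_x\not\equiv0$ form a nonempty open set. Choose values with both properties.

Exponentiating and normalizing (2) gives a probability density $q(x,y)$. Under $q$, $\sigma$ is independent of $x$, and $\hat\sigma$ is independent of $y$.

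Set $\rho=\sigma_x\hat\sigma_y/(\sigma_y\hat\sigma_x)$. Statement (b) holds at any point where $\rho\notin\{0,1\}$. If there is no such point, continuity gives $\rho\equiv0$ or $\rho\equiv1$.

Suppose $\rho\equiv0$. Every open set has a nonempty open subset on which $\sigma_x\equiv0$ or $\hat\sigma_y\equiv0$. There, one side of (2) gives $\partial_x\partial_y\log q=0$. By continuity this holds everywhere, so $x$ and $y$ are independent. This contradicts $\sigma_x\not\equiv0$.

Suppose $\rho\equiv1$. Then $\hat\sigma$ is constant on each curve $y=g_j(x,s)$. So $\hat\sigma=\psi(\sigma)$, where $\psi'=\hat\sigma_y/\sigma_y\neq0$. Hence $\sigma$ is independent of $y$. But $\mathbb E[\arctan y\mid\sigma=s]=\mathbb E\arctan g_j(x,s)$ is strictly increasing in $s$, a contradiction.

This proves (b). In particular $\hat\sigma_y\not\equiv0$, so $i$ is a non-root of $\hat G$. ∎

### A.4 An Elimination Lemma

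Let $\mathbb F$ be a field with commuting derivations $D$ and $\partial$. Let $\mathcal D=\mathbb F[\partial]$ be the ring of differential operators. It is an Ore domain, so it has a skew field of fractions $Q$. Left linear independence over $\mathcal D$ implies left linear independence over $Q$.

For an operator, or a row of operators, $v$, let $v^D$ be the result of applying $D$ to its coefficients. Given $\Lambda,\Gamma\in\mathbb F^{m\times m}$, define on rows $v\in\mathcal D^m$

$$Tv=v^D+v(\Lambda\partial+\Gamma).$$

If a column $\omega$ solves $D\omega=\Lambda\partial\omega+\Gamma\omega$, then $D(v\omega)=(Tv)\omega$.

**Lemma A.2.** Let $\Lambda$ be invertible and $v_0\in\mathbb F^m$. There are $P_0,\dots,P_m\in\mathcal D$ with

$$\sum_{b=0}^mP_b\,T^bv_0=0,\qquad P_0\ne0,\qquad\operatorname{ord}P_b\le \tfrac{m(m+1)}2-b.$$

*Proof.* We may assume $v_0\neq0$. The *leading vector* of a nonzero row is its coefficient of the highest power of $\partial$. Since $\Lambda$ is invertible, $T$ raises the order by exactly one and multiplies the leading vector by $\Lambda$. Also, $T(Pv)=P^Dv+P\,Tv$. Therefore

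$$\mathcal S=\sum_{b\ge1}\mathcal D\,T^bv_0,\qquad \mathcal S'=\mathcal Dv_0+\mathcal S$$

are stable under $T$.

The leading vectors of $\mathcal S$, together with zero, form a subspace $V\subseteq\mathbb F^m$, because orders can be equalized by applying $\partial$. We have $V\Lambda\subseteq V$, and hence $V\Lambda=V$. Put $q=\dim V$, so that $1\le q\le m$.

*The leading vectors of $\mathcal S'$ also lie in $V$.* Let $0\neq v\in Pv_0+\mathcal S$. Then $T^av\in P_{(a)}v_0+\mathcal S$ for an operator $P_{(a)}$ of order at most that of $P$. For $a>\operatorname{ord}P$, the term $P_{(a)}v_0$ does not affect the leading vector of $T^av$. That vector therefore lies in $V$. It is the leading vector of $v$ times $\Lambda^a$, which proves the claim.

*The rows $Tv_0,\dots,T^qv_0$ are independent over $\mathcal D$.* Suppose there is a relation whose last nonzero coefficient multiplies $T^pv_0$, with $p\le q$. Applying $T$ repeatedly to it shows that $\mathcal S$ lies in the $Q$-span of $Tv_0,\dots,T^{p-1}v_0$. This span has dimension less than $q$. But $\mathcal S$ contains $q$ rows with independent leading vectors. Comparing top-order terms shows that these rows are independent over $\mathcal D$, a contradiction.

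Finally, put $N=q(q+1)/2$. By the first claim, the rows of $\mathcal S'$ of order at most $N$ form an $\mathbb F$-space of dimension at most $q(N+1)$. This space contains the rows $\partial^aT^bv_0$ with $0\le b\le q$ and $a+b\le N$. There are $q(N+1)+1$ of them, so they satisfy a nontrivial relation. By the second claim, that relation has $P_0\neq0$. ∎

### A.5 Proof of Theorem 3.3

We use two standard facts about a field extension $\mathbb F/\mathbb K$ of characteristic zero and its universal derivation $\delta:\mathbb F\to\Omega_{\mathbb F/\mathbb K}$.

- Elements that are algebraically independent over $\mathbb K$ have differentials that are linearly independent over $\mathbb F$ (Eisenbud, 1995, Theorem 16.14).
- A derivation $X$ of $\mathbb F$ that preserves $\mathbb K$ acts on $\Omega_{\mathbb F/\mathbb K}$ by $X(f\,\delta g)=(Xf)\,\delta g+f\,\delta(Xg)$ (Ax, 1971).

By this formula, commuting derivations have commuting actions, and $X(\delta f/f)=\delta(Xf/f)$.

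By Lemma A.1 it suffices to rule out $\hat G\neq G$. Take the edge $i\to j$ from that lemma and the segment from AV for node $j$. Choose $\mathbf z^0$ on the segment and freeze the other coordinates accordingly.

**Step 1: two equations.** The rows of the Jacobian of $h$ indexed by $\hat L_i$ form a matrix with fewer than $d_z$ rows. Arbitrarily close to $\mathbf z^0$, there is an interval of $\eta$ on which its rank is constant. After shrinking this interval, there is a continuous kernel vector $\zeta(\eta)$ with one coordinate identically $1$. The derivative of $\hat\sigma$ in the direction $\zeta(\eta)$ vanishes for all $x,y$.

Along the segment, $\mathbf z_{L_j}$ is constant. Hence the functions

$$\sigma,\qquad N_r=\partial_{z_r}\sigma,\qquad M_r=\partial_{z_r}\log\sigma_y$$

do not depend on $\eta$. We use $x$ and $s=\sigma(x,y)$ as coordinates on the plane. Write $B=B_j(s,\mathbf z(\eta))$ and $\dot B_r=\partial_{z_r}B_j(s,\mathbf z(\eta))$. A superscript $(m)$ denotes the $m$-th derivative in $s$.

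Define $u=\int_0^{\hat\sigma}\exp\hat B_i(\xi,h(\mathbf z(\eta)))\,d\xi$. Equation (2) and its derivative in the direction $\zeta$, at fixed $(x,y)$, give

$$\left.\frac{\partial u}{\partial x}\right|_y=\sigma_y\,e^{A+B-C}, \tag{3}$$

$$a+b+\sum_r\zeta_r\big(B^{(1)}N_r+M_r\big)=c+w,\qquad b=\sum_r\zeta_r\dot B_r. \tag{4}$$

Here $a$ and $c$ are the derivatives of $A$ and $C$ along $\zeta$. The term $w$ is the derivative of $\hat B_i$ through its latent argument. For each $\eta$:

- $A$ and $a$ are functions of $x$;
- $B$ and $b$ are functions of $s$;
- $C$ and $c$ are functions of $y$;
- $w$ is a function of $\hat\sigma$, and hence of $u$.

All $(x,s)$-derivatives of these functions are continuous in $(x,s,\eta)$. Let $D$ be the $x$-derivative at fixed $s$ and $\eta$. By Lemma A.1(b) and continuity, there is a nonempty open set $O$ of points $(x,s,\eta)$ on which (3) and (4) hold, $Dy\ne0$ and $Du\ne0$.

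**Step 2: a differential field.** Consider the $\mathbb Q$-algebra generated by all $(x,s)$-derivatives, of order zero or more, of

$$y,\ N_r,\ M_r,\qquad e^A,\ e^B,\ e^C,\ u,\ a,\ c,\ w,\ \dot B_r,\ \zeta_r.$$

It is a countable set of continuous functions on $O$. The boundary of each zero set is nowhere dense, so by Baire's theorem some point $o\in O$ lies on none of these boundaries. Each element of the algebra is then either nonzero at $o$ or zero near $o$.

The germs at $o$ therefore form an integral domain. Let $\mathbb F$ be its field of fractions. Let $\mathbb K$ be the subfield generated by $y,N_r,M_r$ and their derivatives. Elements of $\mathbb K$ do not depend on $\eta$.

The elements $B^{(m)}$ and $\dot B_r^{(m)}$, for $1\le m\le n$, are algebraically independent over $\mathbb K$. Indeed, a nontrivial relation would hold near $o$, and its nonzero coefficients would not vanish near $o$. Fix a nearby $(x,s)$ with $s$ in the dense set from AV. This gives a nonzero real polynomial relation on an interval of $\eta$, contrary to AV. Consequently,

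$$\delta B^{(m)},\ \ \delta\dot B_r^{(m)}\quad(1\le m\le n,\ 1\le r\le d_z)\quad\text{are linearly independent over }\mathbb F. \tag{5}$$

**Step 3: linearization.** Put $\partial=\partial_s+\lambda D$, with $\lambda\in\mathbb Q$ chosen so that $\partial x,\partial y,\partial u$ are nonzero at $o$. At most three values of $\lambda$ are excluded. The derivations $D$ and $\partial$ commute and preserve $\mathbb K$, with $Ds=0$ and $\partial s=1$. Define

$$\kappa_x=\frac{Dx}{\partial x},\qquad\kappa_y=\frac{Dy}{\partial y},\qquad\kappa_u=\frac{Du}{\partial u}.$$

All three are nonzero, and $\kappa_x,\kappa_y\in\mathbb K$. A function $f$ of $x$ and $\eta$ satisfies $Df=\kappa_x\partial f$, and similarly for $y$ and $u$.

Let $w',w''\in\mathbb F$ be the first two derivatives of $w$ with respect to $u$. Set

$$\omega=\Big(\delta a,\ \ \frac{\delta e^A}{e^A},\ \ \delta c,\ \ \frac{\delta e^C}{e^C},\ \ \delta u,\ \ \delta w-w'\delta u\Big)^{\!\top}.$$

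Put $\phi_0=\delta e^B/e^B$ and $\phi_m=\delta B^{(m)}$ for $m\ge1$. Let $\Phi_m$ be the $\mathbb F$-span of $\phi_0,\dots,\phi_m$ and all $\delta\zeta_r$. We have $D\phi_m=0$ and $\partial\phi_m=\phi_{m+1}$, and both derivations annihilate $\delta\zeta_r$. Thus

$$D\Phi_m\subseteq\Phi_m,\qquad\partial\Phi_m\subseteq\Phi_{m+1}.$$

Since $\delta\kappa_x=\delta\kappa_y=0$, the first two entries of $\omega$ satisfy $D\omega_p=\kappa_x\partial\omega_p$. The next two satisfy $D\omega_p=\kappa_y\partial\omega_p$.

The vector field $D-\kappa_y\partial$ annihilates $y$ and sends $x$ to $(\partial_sy)/\partial y$. Since $\sigma_y\,\partial_sy=1$, equation (3) becomes $Du-\kappa_y\partial u=e^{A+B-C}/\partial y$. Applying $\delta$ gives

$$D\omega_5=\kappa_y\partial\omega_5+\frac{e^{A+B-C}}{\partial y}\,(\omega_2-\omega_4+\phi_0).$$

For $X\in\{D,\partial\}$ we have $Xw=w'Xu$ and $Xw'=w''Xu$. Hence $X\omega_6=(Xu)(\delta w'-w''\delta u)$, and so $D\omega_6=\kappa_u\partial\omega_6$.

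Altogether, for some $\Gamma\in\mathbb F^{6\times6}$,

$$D\omega\equiv\Lambda\partial\omega+\Gamma\omega\pmod{\Phi_0},\qquad\Lambda=\operatorname{diag}(\kappa_x,\kappa_x,\kappa_y,\kappa_y,\kappa_y,\kappa_u). \tag{6}$$

The matrix $\Lambda$ is invertible. Finally, put $\beta=\delta b$. From $Db=0$ and (4),

$$D\beta=0,\qquad\beta\equiv v_0\omega\pmod{\Phi_1},\qquad v_0=(-1,0,1,0,w',1). \tag{7}$$

**Step 4: elimination and counting.** The row $T^\nu v_0$ has order $\nu$. By (6), (7) and induction on $\nu$,

$$D^\nu\beta\equiv(T^\nu v_0)\,\omega\pmod{\Phi_{\nu+1}}.$$

Lemma A.2 with $m=6$ gives operators with $\operatorname{ord}P_\nu\le21-\nu$ and $P_0\ne0$. Since $D\beta=0$,

$$P_0\beta=\sum_\nu P_\nu D^\nu\beta\in\Phi_{22}.$$

Let $p\le21$ be the order of $P_0$. Let $E$ be the span of $\Phi_n$ and $\beta,\partial\beta,\dots,\partial^n\beta$. One coordinate of $\zeta$ is $1$, so this describes $E$ by $2n+d_z+1$ generators.

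For $0\le\nu\le n-22$, we have $\partial^\nu P_0\beta\in\Phi_n$. This expresses $\partial^{p+\nu}\beta$ through $\Phi_n$ and lower derivatives of $\beta$. So $n-21$ of the generators are redundant, and

$$\dim E\le n+d_z+22=2n-1.$$

On the other hand, for $1\le m\le n$, the space $E$ contains $\delta B^{(m)}$ and

$$\sum_r\zeta_r\,\delta\dot B_r^{(m)}=\partial^m\beta-\sum_r\dot B_r^{(m)}\,\delta\zeta_r.$$

By (5) and $\zeta\ne0$, these $2n$ elements are linearly independent. This contradiction proves $\hat G=G$. ∎

### A.6 Proof of Proposition 3.4

Take $l=1$ and $\mathbf z(\eta)=(\eta,0,\dots,0)$. Choose reals $\rho_{mr}$, for $1\le m\le n$ and $0\le r\le d_z$, that are linearly independent over $\mathbb Q$. Define

$$B^\star(s,\mathbf z)=\sum_{m=1}^n\theta_m(\mathbf z)\sin(ms),\qquad\theta_m(\mathbf z)=e^{\rho_{m0}z_1}+e^{\rho_{m1}z_1}+\sum_{r\ge2}z_re^{\rho_{mr}z_1}.$$

Distinct monomials in the functions $e^{\rho_{mr}\eta}$ are exponentials with distinct rates. So these functions are algebraically independent on every interval. On the segment, $(\theta_m,\nabla\theta_m)_m$ is an invertible linear transform of them.

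The Wronskian of $\cos s,\dots,\cos ns$ is a nonzero analytic function. Where it does not vanish, the vector $\mathbf v_{B^\star}(\eta)$ of derivatives listed in AV is an invertible linear transform of $(\theta_m,\nabla\theta_m)_m$. Its entries are therefore algebraically independent on every interval.

Fix such a rational $s$, an interval $I$ with rational endpoints, and a degree bound. List the monomials up to that degree as $\mu_1,\dots,\mu_M$. There are $\eta_1,\dots,\eta_M\in I$ with $\det[\mu_a(\mathbf v_{B^\star}(\eta_b))]\neq0$. This determinant is the top coefficient of the polynomial

$$\tau\mapsto\det\big[\mu_a\big(\mathbf v_B(\eta_b)+\tau\mathbf v_{B^\star}(\eta_b)\big)\big].$$

So only finitely many $\tau$ admit a relation of that degree on $I$. There are countably many choices of $s$, $I$ and the degree bound. ∎

Because $B^\star$ is bounded in $s$, the density $e^{B+\tau B^\star}$ can be normalized whenever $e^B$ can.

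### A.7 Proof of Theorem 3.5

We use Bol's bound for four foliations (see Pereira and Pirio, 2011). *Let $w_1,\dots,w_4$ be smooth functions with pairwise independent differentials on a disc. The tuples $(\phi_1',\dots,\phi_4')$, with $\phi_a$ smooth and $\sum_a\phi_a(w_a)$ constant, form a space of dimension at most three.*

To see this, differentiate the relation three times. The cubes $(dw_a)^3$ are independent, so each $\phi_a'''(w_a)$ is a linear combination of the eight functions $\phi_b'(w_b),\phi_b''(w_b)$. These eight functions thus solve a linear differential equation along every path, and are determined by their values at one point. The first and second derivatives of the relation impose $2+3$ independent conditions on those values.

Suppose $\hat G\ne G$, and take the edge from Lemma A.1. Use the point $\mathbf z^0$ from the condition that this edge satisfies, or any point under LV3. Apply the bound to $x,y,\sigma,\hat\sigma$ on a disc around the point in (b). Let $I$ be the image of this disc under $\sigma$.

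**LV1.** Among directions $\zeta$ with $\zeta_{L_j}=0$, those along which $h_{\hat L_i}$ has zero derivative at $\mathbf z^0$ form a subspace of codimension at most $\hat k$. For each of them, differentiating (2) gives

$$a(x)+b(\sigma)=c(y)+w(\hat\sigma),\qquad b=\sum_l\zeta_l\,\partial_{z_l}B_j(\cdot,\mathbf z^0).$$

These functions $b'$ span at most three dimensions on $I$. So the span in LV1 has dimension at most $\hat k+3$ on $I$, a contradiction.

**LV2.** Now $\sigma$ and $\hat\sigma$ do not depend on $\mathbf z$. Subtracting (2) at $\mathbf z^0$ from (2) at $\mathbf z$ gives a relation of the same form, with

$$a=A(\cdot,\mathbf z)-A(\cdot,\mathbf z^0),\qquad b=B_j(\cdot,\mathbf z)-B_j(\cdot,\mathbf z^0).$$

The bound again gives a contradiction.

**LV3.** Use the same differences. By the bound, at a point of the disc the four functions $\partial_xA$, $\partial_x^2A$, $\partial_sB_j$, $\partial_s^2B_j$ of $\mathbf z$ are dependent modulo constants. Expand them in the functions $\partial_sB_m,\partial_s^2B_m$, which are independent modulo constants by LV3. Only $\partial_x^2A$ contains $\partial_s^2B_i$, with coefficient $(\partial_x\sigma_i)^2>0$. Of the other three, only $\partial_xA$ contains $\partial_sB_i$, with coefficient $\partial_x\sigma_i>0$. The last two are independent. So all four are independent, a contradiction.

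**Three dimensions do not suffice when $\hat k=0$.** Let $(\lambda,a,b)=(e^{z_1},e^{z_2},e^{z_3})$. Given $\mathbf z$, let $X,Y>0$ be independent, with densities proportional to $x^{-\lambda-1}e^{-ax-b/x}$ and $y^{\lambda-1}e^{-ay}$. The Matsumoto–Yor property (see Sasada and Uozumi, 2022, §3.2) states that

$$U=\frac1{X+Y},\qquad V=\frac{Y}{X(X+Y)}$$

are independent, with densities of the same two forms after exchanging $a$ and $b$.

Put $x_1=\log Y$ and $x_2=\log V$. The formula for $V$ gives a model $1\to2$ with noise $s_2=-\log X$. The identity $Y=V/(U(U+V))$ gives a model $2\to1$ with noise $\hat s_1=-\log U$. Both satisfy Assumption 2.1 and have no direct latent parents. Since $\partial_sB_2=\lambda+ae^{-s}-be^s$, the spans in LV1 and LV2 have dimension three on every interval.

**In general, $\hat k+1$ dimensions do not suffice.** Let $\mathbf z=(z_1,\dots,z_k,\tau)$, $x_1=s_1$ and $x_2=x_1+s_2$, with

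$$B_1=-s^2+\tau s,\qquad B_2=-s^2+\tau s+\sum_{l\le k}z_l\sin(ls).$$

The span in LV1 has dimension $k+1$ on every interval. Up to normalization, $\tau$ enters the joint density only through the factor $e^{\tau x_2}$. So $F(x_1\mid x_2,\mathbf z)$ is free of $\tau$, and the Gaussian tails give the smoothness required in Proposition 3.2(1). That construction reverses the edge with $\hat k=k$. ∎

### A.8 Proof of Corollary 3.6

Let $j$ be a non-root. By conclusion 2 and the injectivity hypothesis, $\mathbf z_{L_j}=\mathbf z'_{L_j}$ holds exactly when $h(\mathbf z)_{\hat L_j}=h(\mathbf z')_{\hat L_j}$. Differentiating $h$ and $h^{-1}$ gives, at every point,

$$\operatorname{span}\{dz_l:l\in L_j\}=\operatorname{span}\{dh_m:m\in\hat L_j\}.$$

Both $(dz_l)$ and $(dh_m)$ are bases. Intersect these identities over a collection of nodes whose sets $L_j$ meet in $\{l\}$. The corresponding sets $\hat L_j$ must meet in a single index $\pi(l)$, and $dh_{\pi(l)}$ is a nonzero multiple of $dz_l$ everywhere.

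Thus $h_{\pi(l)}$ is a strictly monotone function of $z_l$ alone. Distinct $l$ give distinct indices, so $\pi$ is a permutation. The displayed identity then gives $\hat L_j=\pi(L_j)$. ∎
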